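\documentclass[a4paper,12pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{a4wide}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=magenta]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator*{\essinf}{ess\,inf}

\title[Indirect stabilization at large energy]
{Indirect stabilization of semilinear coupled waves at large energy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Two defocusing wave equations in a smooth bounded domain of $\R^3$ are coupled by velocities, and only the first one is damped. We ask whether the stabilization can be independent of the size of the solution. The nonlinearities $f_1,f_2$ are odd and subcritical, $f_i(s)/s$ is nondecreasing for $s>0$, and at least one $f_i$ is superlinear. We prove that the exponential energy estimate \emph{with a source term} holds for all solutions if and only if the damping and the coupling have positive lower bounds and the frequencies $(f_i(s)/s)^{1/2}$ satisfy an explicit tuning condition. For $f_1=f_2=s\log^\alpha(e+s^2)$, $\alpha>0$, this condition is $\alpha\le 2$. Without a source, we show that there is no uniform decay rate in two cases: in every domain if the undamped equation is linear, and for two cubic equations with constant coefficients if the boundary has two flat pieces facing each other.
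\end{abstract}

\maketitle

\section{Introduction}

Let $\Omega\subset\R^3$ be a bounded domain with smooth boundary $\Gamma$. We consider the system
\begin{equation}\label{system}
\begin{cases}
u_{tt}-\Delta u+a(x)u_t+b(x)v_t+f_1(u)=h_1 & \text{in }\R_+\times\Omega,\\
v_{tt}-\Delta v-b(x)u_t+f_2(v)=h_2 & \text{in }\R_+\times\Omega,\\
u=v=0 & \text{on }\R_+\times\Gamma .
\end{cases}
\end{equation}
The damping $a$ and the coupling $b$ are nonnegative elements of $L^\infty(\Omega)$, and the source $h=(h_1,h_2)$ belongs to $L^2_{loc}(\R_+,L^2(\Omega))^2$. Throughout the paper, $f_1,f_2\in\mathcal C^1(\R,\R)$ are odd and, for some $1\le p<5$,
\begin{equation}\label{nonlinearity}
|f_i'(s)|\le C(1+|s|)^{p-1},\qquad
\frac{f_i(s)}{s}\ \text{ is nonnegative and nondecreasing for } s>0 .
\end{equation}
We call
\[
m_i(s)=\big(f_i(s)/s\big)^{1/2}
\]
the \emph{frequency} of $f_i$ at amplitude $s$, and we say that $f_i$ is \emph{superlinear} if $m_i$ is unbounded. A solution is a pair $u,v\in\mathcal C(\R_+,H^1_0)\cap\mathcal C^1(\R_+,L^2)$ with $f_1(u),f_2(v)\in L^1_{loc}(\R_+,L^2)$ which satisfies \eqref{system}. With $F_i(s)=\int_0^sf_i$, its energy is $E=E_1+E_2$, where
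\[
E_1=\int_\Omega\Big(\frac{u_t^2+|\nabla u|^2}{2}+F_1(u)\Big)dx,\qquad
E_2=\int_\Omega\Big(\frac{v_t^2+|\nabla v|^2}{2}+F_2(v)\Big)dx ,
\]
and we have
\begin{equation}\label{dissipation}
E'(t)=-\int_\Omega a\,u_t^2\,dx+\int_\Omega(h_1u_t+h_2v_t)\,dx .
\end{equation}

For $h=0$, Ayechi, Khenissi and Laurent \cite{AKL} proved global well-posedness and the following stabilization result. Suppose that the $f_i$ are analytic, defocusing and subcritical, that $b\ge b_0>0$ on an open set satisfying the geometric control condition, and that $a\ge a_0>0$ near the support of $b$. Then for each $E_0$ there are $C,\beta>0$ such that $E(0)\le E_0$ implies $E(t)\le Ce^{-\beta t}E_0$.

Our question is whether the restriction to bounded energies belongs to the proof or to the system. More precisely, we ask when there are $C,\beta>0$ such that \emph{every} solution, for every source, satisfies
\begin{equation}\label{global}
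E(t)\le Ce^{-\beta t}E(0)+C\int_0^te^{-\beta(t-s)}\|h(s)\|_{L^2}^2\,ds,\qquad t\ge0 .
\end{equation}
There are two reasons to expect such an estimate. If $f_1=f_2=0$, it follows from exponential stability and Duhamel's formula. For a single equation with $a\ge a_0>0$ on $\Omega$, it holds for every nonlinearity satisfying \eqref{nonlinearity}, as the classical functional $E+\eps\int uu_t$ shows. For system \eqref{system} the answer is quite different. We say that $f_1$ and $f_2$ are \emph{tuned} if
\begin{equation}\label{tuning}
\sup_{s>0}\Big(|m_1(s)-m_2(s)|+m_2(2s)-m_2(s)\Big)<+\infty .
\end{equation}

\begin{theorem}\label{th:main}
Assume \eqref{nonlinearity}, and that $f_1$ or $f_2$ is superlinear. The following are equivalent.
\begin{itemize}
\item[(i)] There are $C,\beta>0$ such that all solutions of \eqref{system} satisfy \eqref{global}.
\item[(ii)] There is $C_0>0$ such that all solutions of \eqref{system} with zero initial data satisfy
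\begin{equation}\label{gain}
\int_0^TE(t)\,dt\le C_0\int_0^T\|h(t)\|_{L^2}^2\,dt\qquad\text{for all }T>0 .
\end{equation}
\item[(iii)] The nonlinearities are tuned, $\essinf_\Omega a>0$ and $\essinf_\Omega b>0$.
\end{itemize}
\end{theorem}

Analyticity is not assumed. For $f_1(s)=f_2(s)=s\log^\alpha(e+s^2)$ with $\alpha>0$, condition \eqref{tuning} holds exactly when $\alpha\le2$. It fails as soon as one of the $f_i$ is a superlinear power. Thus \eqref{global} is false for two identical cubic equations, in every domain, even when $a=b=1$.

The reason is that the coupling transfers energy efficiently only between oscillations of nearly equal frequencies. If $v$ has a large amplitude $A$ and $u$ has amplitude $\eps A$, the relevant frequencies are $m_2(A)$ and $m_1(\eps A)$. Condition \eqref{tuning} says that they differ by $O(1+|\log\eps|)$, uniformly in $A$.

For $h=0$, condition (iii) gives exponential decay with constants independent of the data. Our proof that (iii) is necessary uses sources which are small compared with the solution. In the next result there is no source at all.

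\begin{theorem}\label{th:free}
Let $h=0$, and assume one of the following.
\begin{itemize}
\item[(a)] $f_1$ is superlinear and satisfies \eqref{nonlinearity}, and $f_2(s)=c_0s$ with $c_0\ge0$. There is no further condition on $\Omega$, $a$, $b$.
\item[(b)] $f_1(s)=f_2(s)=s^3$. In some orthonormal coordinates, $\Omega$ contains a cylinder $(0,\ell)\times D$, where $D\subset\R^2$ is an open disc and $\{0,\ell\}\times D\subset\Gamma$. The functions $a$ and $b$ are constant on this cylinder.
\end{itemize}
Then, for every $T>0$, the supremum of $E(T)/E(0)$ over all nonzero solutions equals $1$. In case {\rm(a)} with $f_1(s)=s^3$, there are $c>0$ and solutions of arbitrarily large energy such that $E(t)\ge E(0)/2$ for $t\le cE(0)^{1/4}$.
\end{theorem}

In particular, the constants in the theorem of \cite{AKL} cannot in general be chosen independently of $E_0$. An example is the cubic system with $a=b=1$ in a cube with rounded edges. We do not know whether uniform decay for $h=0$ always implies (iii). In particular, for $h=0$ we settle neither the case of two cubic equations in an arbitrary domain nor that of $s\log^\alpha(e+s^2)$ with $\alpha>2$.

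\medskip

Linear waves coupled by velocities with one damping are studied in Alabau-Boussouira--Wang--Yu \cite{AWY} (where the damping may be nonlinear), Gerbi--Kassem--Mortada--Wehbe \cite{GKMW} and Ayechi--Khenissi \cite{AK}. Cui--Laurent--Wang \cite{CLW} describe the transfer between components along rays. Multiplying each equation by the velocity of the other component, as we do in Section \ref{s:stab}, is standard in this subject. For the semilinear system, the results we know concern bounded sets of data \cite{AKL}, or small data in the presence of delay or indefinite damping \cite{MPST}.

For one semilinear equation, Dehman--Lebeau--Zuazua \cite{DLZ} and Joly--Laurent \cite{JL} proved stabilization on bounded sets in the subcritical range. Rates independent of the data were obtained by Zuazua \cite{Z90}, for $p\le3$ and a damping near the whole boundary, and by Aloui--Ibrahim--Nakanishi \cite{AIN}, for Klein--Gordon equations damped near infinity. Both results include the cubic nonlinearity, so Theorem \ref{th:free} marks a real difference between direct and indirect damping. Estimate \eqref{global} is a form of input-to-state stability, see \cite{MP}. The growth $s\log^2s$ also appears, for another reason (blow-up), in the controllability theorem of Zuazua \cite{Z93}.

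In finite dimension it is well known that nonlinear frequency shifts can block the transport of energy. This is the self-trapping of Eilbeck--Lomdahl--Scott \cite{ELS}, and it causes the slow dissipation found by Hairer--Mattingly \cite{HM} in oscillator chains, which is the closest phenomenon to ours. System \eqref{system} does not reduce to such a model, since the boundary condition excludes solutions constant in space. Our substitute is a Gaussian superposition of eigenfunctions, in the spirit of Berry \cite{Be}, whose mass is fixed by the rule of equivalent linearization \cite{Ca}. The amplitudes are selected as P\'olya peaks \cite{DS}. For Theorem \ref{th:free}(b) we borrow from Bambusi--Nekhoroshev \cite{BN} the idea of starting near an extremum of an averaged Hamiltonian.

\medskip

The implication (i)$\Rightarrow$(ii) follows by integration in time. Section \ref{s:stab} proves (iii)$\Rightarrow$(i), Section \ref{s:nec} proves (ii)$\Rightarrow$(iii), and Section \ref{s:free} proves Theorem \ref{th:free}. We write $\Box=\partial_t^2-\Delta$, $\|\cdot\|$ for $L^2$ norms, and $\langle f,g\rangle=\int f\bar g$. The letters $c,C$ stand for positive constants which may vary from line to line.

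\section{Stabilization of tuned systems}\label{s:stab}

This section establishes the following result.

\begin{theorem}\label{th:suff}
Assume \eqref{nonlinearity} and \eqref{tuning}, and that $a\ge a_0>0$ and $b\ge b_0>0$ a.e.\ in $\Omega$. Then \eqref{global} holds.
\end{theorem}

The cross multipliers produce the term $f_1(u)v_t+f_2(v)u_t$, which in general is not a time derivative. Under \eqref{tuning} it is close to one. The monotonicity of $m_i$ gives
\begin{equation}\label{F}
\tfrac38\,s^2m_i(|s|/2)^2\le F_i(s)\le\tfrac12\,sf_i(s).
\end{equation}
For $\rho>0$ let $M(\rho)=1+\frac1{\log2}\int_\rho^{2\rho}m_2(s)\frac{ds}{s}$. By \eqref{tuning},
\begin{equation}\label{M}
M\ge1,\qquad |M-m_i|\le C,\qquad 0\le\rho M'(\rho)\le C .
\end{equation}
For $(u,v)\in\R^2$ we write $\rho=(u^2+v^2)^{1/2}$, $M=M(\rho)$ and $Q(u,v)=M^2uv$. The function $Q$ is $\mathcal C^1$ on $\R^2$, and its gradient is $O(\rho+\rho^2)$.

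\begin{lemma}\label{l:Q}
For all $(u,v)\in\R^2$ and $\eps>0$,
\begin{align}
M\rho&\le C\big(\rho+F_1(u)^{1/2}+F_2(v)^{1/2}\big),\label{Q0}\\
|\partial_uQ-f_2(v)|&\le CM\rho,\label{Q1}\\
|\partial_vQ-f_1(u)|&\le\eps M\rho+C_\eps\big(|u|+F_1(u)^{1/2}\big).\label{Q2}
\end{align}
\end{lemma}

\begin{proof}
For $0<s\le\rho$, \eqref{M} gives
\begin{equation}\label{Mm}
|M-m_i(s)|\le C\big(1+\log(\rho/s)\big),\qquad m_i(s)\le CM .
\end{equation}
If $\delta\rho\le s\le\rho$, then $M\le m_i(s/2)+C_\delta$, so that by \eqref{F}
\begin{equation}\label{large}
M\rho\le C_\delta\big(s+F_i(s)^{1/2}\big).
\end{equation}
Taking $s=\max(|u|,|v|)$ proves \eqref{Q0}. Next, $|\partial_vQ-M^2u|\le2MM'|uv|\le CM|u|$. Since $f_1(u)=m_1(|u|)^2u$, we deduce from \eqref{Mm} that
\[
|\partial_vQ-f_1(u)|\le CM\rho\,\phi(|u|/\rho),\qquad \phi(r)=r(1-\log r).
\]
In the same way $|\partial_uQ-f_2(v)|\le CM\rho\,\phi(|v|/\rho)$. The function $\phi$ increases from $0$ to $1$ on $[0,1]$, which gives \eqref{Q1}. Finally, choose $\delta$ with $C\phi(\delta)\le\eps$. Then \eqref{Q2} is clear if $|u|\le\delta\rho$, and follows from \eqref{large} otherwise.
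\end{proof}

\begin{proof}[Proof of Theorem \ref{th:suff}]
Define
\[
\Phi=\int_\Omega\big(u_tv_t+\nabla u\cdot\nabla v+Q(u,v)\big),\qquad
\Psi_1=\int_\Omega(uu_t+buv),\qquad \Psi_2=\int_\Omega vv_t .
\]
By \eqref{Q0} and Poincar\'e's inequality, each of these is bounded in modulus by $CE$. They can be differentiated in the usual way, because $u$ and $v$ are finite energy solutions of linear wave equations with right-hand sides in $L^1_{loc}L^2$. We find
\[
\Phi'=\int_\Omega\Big(-bv_t^2+bu_t^2-au_tv_t+h_1v_t+h_2u_t
+\big(\partial_vQ-f_1(u)\big)v_t+\big(\partial_uQ-f_2(v)\big)u_t\Big).
\]
Let $S=E^{1/2}(\|u_t\|+\|h\|)$. Lemma \ref{l:Q}, with $\eps$ small, gives a constant $C_1$ such that
\[
\Phi'\le-b_0\|v_t\|^2+\tfrac{b_0}2E+C_1E_1+CS .
\]
Since $sf_i(s)\ge2F_i(s)$, we also have
\begin{align*}
\Psi_1'&=\int_\Omega\big(u_t^2-|\nabla u|^2-uf_1(u)-auu_t+bu_tv+uh_1\big)\le-2E_1+CS,\\
\Psi_2'&=\int_\Omega\big(v_t^2-|\nabla v|^2-vf_2(v)+bu_tv+vh_2\big)\le2\|v_t\|^2-2E_2+CS .
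\end{align*}
Set $\mathcal L=NE+\Phi+\frac{b_0+C_1}2\Psi_1+\frac{b_0}2\Psi_2$. By \eqref{dissipation},
\[
\mathcal L'\le-\tfrac{b_0}2E-Na_0\|u_t\|^2+CE^{1/2}\|u_t\|+C(N+1)E^{1/2}\|h\| .
\]
For $N$ large, $E\le\mathcal L\le2NE$ and $\mathcal L'\le-\frac{b_0}4E+C\|h\|^2$. Gronwall's lemma gives \eqref{global}.
\end{proof}

\section{Necessary conditions}\label{s:nec}

We now prove the converse, which completes the proof of Theorem \ref{th:main}.

\begin{theorem}\label{th:nec}
Assume \eqref{nonlinearity} and property {\rm(ii)} of Theorem \ref{th:main}. Then $f_1$ and $f_2$ are tuned. If one of them is superlinear, then also $\essinf a>0$ and $\essinf b>0$.
\end{theorem}

We call \emph{test pair} a pair of possibly random functions $u,v\in\mathcal C^2(\R_+\times\overline\Omega)$ which vanish on $\Gamma$, and whose derivatives of order at most two have moments of every order bounded uniformly in $(t,x)$. A test pair solves \eqref{system} if $h$ is defined to be the left-hand side.

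\begin{lemma}\label{l:test}
If {\rm(ii)} holds, then every test pair satisfies $\inf_t\Ex E(t)\le C_0\sup_t\Ex\|h(t)\|^2$.
\end{lemma}

\begin{proof}
Multiply the pair by a smooth function of $t$ which vanishes near $0$ and equals $1$ for $t\ge1$. The new pair has zero initial data. Its source equals $h$ for $t\ge1$, and has a finite second moment in $L^2((0,1)\times\Omega)$. By \eqref{gain}, $\int_1^T\Ex E\le C+C_0\int_1^T\Ex\|h\|^2$. Divide by $T$ and let $T\to\infty$.
\end{proof}

\subsection{Rescaled nonlinearities}
We first choose amplitudes at which the lack of tuning has a nontrivial limit. Let $\varphi(r)=\max(r^{-1/2},r^5)$ for $r>0$. Note that $\varphi\ge1$ and $\varphi(rr')\le\varphi(r)\varphi(r')$.

\begin{lemma}\label{l:peaks}
Suppose that \eqref{tuning} fails. There are sequences $A_j>0$ and $d_j\to+\infty$, with $m_2(A_j)=o(d_j)$, such that the nondecreasing functions
\[
g_{i,j}(r)=\frac{m_i(rA_j)^2-m_2(A_j)^2}{d_j},\qquad r>0,\quad i=1,2,
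\]
satisfy $|g_{i,j}|\le C\varphi$ and converge pointwise to functions $g_i$. Moreover, $g_1$ and $g_2$ are not both equal to the same constant.
\end{lemma}

\begin{proof}
Put $m=1+m_1+m_2$ and
\[
d(s)=|m_1(s)^2-m_2(s)^2|+\sum_{i=1,2}\big(m_i(2s)^2-m_i(s)^2\big).
\]
Suppose that $d\le Cm$ on $2^{\mathbb N}$. Factoring the differences of squares, we see first that $|m_1-m_2|$ is bounded on $2^{\mathbb N}$, hence that $m\le C(1+m_i)$ there, and then that $m_i(2s)-m_i(s)$ is bounded there. By monotonicity this implies \eqref{tuning}. So there are $s_j\in2^{\mathbb N}$ with $d(s_j)/m(s_j)\to\infty$.

As $d(s)\le C(1+s)^4$, the function $d(s)/\varphi(s/s_j)$ attains its maximum over $2^{\mathbb Z}$ at some point $A_j$. Let $d_j=d(A_j)$. Then $d_j\ge d(s_j)$, so that $m(s_j)=o(d_j)$, and
\[
d(rA_j)\le\varphi(r)\,d_j\qquad\text{for }r\in2^{\mathbb Z}.
\]
Summing dyadic increments and using monotonicity, we get $|g_{i,j}|\le C\varphi$.

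If $A_j>s_j$, maximality gives $d(s)\le(s/A_j)^5d_j$ for dyadic $s\in[s_j,A_j)$. By summation, $m_2(A_j)^2\le m_2(s_j)^2+d_j$. This inequality is trivial if $A_j\le s_j$. Hence $m_2(A_j)=o(d_j)$.

Helly's theorem gives pointwise convergence along a subsequence. By the definition of $d_j$, the limits satisfy $|g_1(1)-g_2(1)|+\sum_i\big(g_i(2)-g_i(1)\big)=1$.
\end{proof}

Let $N_{i,j}(s)=sg_{i,j}(|s|)$ and $N_i(s)=sg_i(|s|)$, with value $0$ at $s=0$. Then
\begin{equation}\label{N}
f_i(A_js)=A_j\big(m_2(A_j)^2s+d_jN_{i,j}(s)\big),\qquad
|N_{i,j}(s)|+|N_i(s)|\le C\big(|s|^{1/2}+|s|^6\big).
\end{equation}
By \eqref{N} and the monotonicity of $g_{i,j}$, for all $s$ outside a countable subset of $\R\setminus\{0\}$,
\begin{equation}\label{Nconv}
N_{i,j}(s_j)\to N_i(s)\quad\text{and}\quad N_i(s_j)\to N_i(s)\qquad\text{whenever }s_j\to s .
\end{equation}
Let $G$ be a standard Gaussian variable, and set
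\[
\gamma_i(r)=\Ex\big[G^2g_i(r|G|)\big],\qquad r>0 .
\]
Then $\Ex[GN_i(\theta G)]=\theta\gamma_i(|\theta|)$. This is an odd continuous function of $\theta\in\R$, with value $0$ at $\theta=0$. We will use the following property:
\begin{equation}\label{detune}
\text{for every $\eps>0$ there are $\theta_2>0$ and $\theta_*\in(0,\eps\theta_2)$ with }\gamma_1(\theta_*)\ne\gamma_2(\theta_2).
\end{equation}
Indeed, if this failed for some $\eps$, then $\gamma_1$ and $\gamma_2$ would be equal to the same constant. By monotone convergence, $\gamma_i$ and $g_i$ have the same limits at $0$ and at $+\infty$. So $g_1$ and $g_2$ would be equal to this constant too.

\subsection{Random waves}
Let $(e_n)$ be a real orthonormal basis of Dirichlet eigenfunctions, $-\Delta e_n=\lambda_n^2e_n$, and let $G_n,G_n'$ be independent standard Gaussian variables. Given sequences $k=k_j\to\infty$ and $\mu=\mu_j$ with $0\le\mu=o(k)$, we put $\omega_n=(\lambda_n^2+\mu^2)^{1/2}$, $\kappa=(3/2)^{1/2}$ and
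\[
V(t,x)=\Big(\frac{4\pi}{k^2}\Big)^{3/4}\sum_ne^{-\lambda_n^2/2k^2}\big(G_n\cos\omega_nt+G_n'\sin\omega_nt\big)e_n(x),
\qquad W=\frac{V_t}{\kappa k}.
\]
These Gaussian fields are smooth on $\R\times\overline\Omega$, vanish on $\Gamma$, are jointly stationary in $t$, and satisfy $(\Box+\mu^2)V=(\Box+\mu^2)W=0$. We often omit the index $j$, and we write $\|X\|_*=(\Ex\|X(t)\|^2)^{1/2}$ for a field $X$ which is stationary in $t$.

\begin{lemma}\label{l:waves}
For $j$ large, with $C$ depending only on $\Omega$,
\begin{equation}\label{var}
\Ex V(t,x)^2+\Ex W(t,x)^2\le C,\qquad \|W_t\|_*+\|\nabla W\|_*\le Ck .
\end{equation}
For each $(t,x)\in\R\times\Omega$, the finite dimensional distributions of $(s,y)\mapsto V(t+s/k,x+y/k)$ converge to those of the centered stationary Gaussian field on $\R^{1+3}$ with covariance
\[
\pi^{-3/2}\int_{\R^3}e^{-|\xi|^2}\cos(s|\xi|)\,e^{iy\cdot\xi}\,d\xi .
\]
The same holds for $W$, with the additional factor $|\xi|^2/\kappa^2$ in the integral. Both limit fields have variance one.
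\end{lemma}

\begin{proof}
By the maximum principle, the Dirichlet heat kernel is bounded by the free one, and at time $\tau\to0$ their difference is $O(e^{-c/\tau})$ on compact subsets of $\Omega\times\Omega$. The first fact and the Cauchy--Schwarz inequality give, for all $x,x'\in\Omega$,
\begin{equation}\label{heat}
k^{-3}\sum_n|\phi(\lambda_n^2/k^2)\,e_n(x)e_n(x')|\le C\sup_{r\ge0}e^{r/2}|\phi(r)| .
\end{equation}
This implies \eqref{var} once $\mu\le k$. The second fact gives
\[
k^{-3}\sum_n\phi(\lambda_n^2/k^2)\,e_n(x+y/k)\,e_n(x+y'/k)\longrightarrow
(2\pi)^{-3}\int_{\R^3}\phi(|\xi|^2)e^{i(y-y')\cdot\xi}\,d\xi
\]
for $\phi(r)=e^{-\tau r}$, $\tau>1/2$. By \eqref{heat} and the Stone--Weierstrass theorem, this extends to every continuous $\phi$ which is $o(e^{-r/2})$ at infinity. We may also let $\phi$ depend on $j$, provided it converges in the norm on the right of \eqref{heat}. The choices $\phi(r)=e^{-r}(r+\mu^2/k^2)^l\cos\big(s(r+\mu^2/k^2)^{1/2}\big)$, $l=0,1$, give the convergence of the covariances.
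\end{proof}

The next lemma shows that, once its linear part is removed, a nonlinear function of a random wave is nonresonant.

\begin{lemma}\label{l:corr}
Let $X$ be $V$ or $W$, let $\theta\in\mathcal C(\overline\Omega)$ be real, let $i\in\{1,2\}$, and set
\[
R=N_i(\theta X)-\theta\gamma_i(|\theta|)X .
\]
For every $\delta>0$ there are smooth random fields $w=w_j$, vanishing near $\Gamma$ and stationary in $t$ jointly with $V$, such that
\[
\limsup_{j\to\infty}\|R-k^{-2}\Box w\|_*\le\delta,\qquad
\sup_{j,t,x}\Ex\big|k^{-|\alpha|}\partial_{t,x}^\alpha w\big|^q<\infty\quad\text{for all }\alpha\text{ and }q\ge1 .
\]
\end{lemma}

\begin{proof}
Let $X_\infty$ be the limit field of Lemma \ref{l:waves} and let $\nu$ be its spectral measure. This is a probability measure carried by the cone $\mathcal K=\{P=0\}$, where $P(\tau,\xi)=|\xi|^2-\tau^2$. It has a density with respect to $d\xi$ on each half of the cone.

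Fix $x\in\Omega$. By \eqref{N}, \eqref{Nconv} and \eqref{var}, the finite dimensional distributions and the moments of $R(t+\cdot/k,x+\cdot/k)$ converge to those of $H_x(X_\infty)$, where
\[
H_x(r)=N_i(\theta(x)r)-\theta(x)\gamma_i(|\theta(x)|)\,r .
\]
The function $H_x$ is odd and orthogonal to $r$ for the Gaussian measure. Its coefficients $c_n(x)$ in the orthonormal Hermite basis therefore vanish for $n\le2$. By Mehler's formula, the spectral measure of $H_x(X_\infty)$ is $\nu_x=\sum_{n\ge3}c_n(x)^2\nu^{*n}$.

For $\zeta\ne0$, the set $\mathcal K\cap(\mathcal K-\zeta)$ lies in an affine hyperplane, so it is $\nu$-negligible. Since $\nu$ has no atoms, it follows that
\[
\nu^{*n}(\mathcal K)=\int\nu(\mathcal K-\zeta)\,d\nu^{*(n-1)}(\zeta)=0\qquad\text{for }n\ge2 .
\]
Thus the finite measure $\bar\nu=\int_\Omega\nu_x\,dx$ does not charge $\mathcal K$. Consequently, the functions $P\widehat\psi$, $\psi\in\mathcal C_c^\infty(\R^{1+3})$, are dense in $L^2(\bar\nu)$. Indeed, if $g$ is orthogonal to all of them, then the tempered distribution $P\bar g\,\bar\nu$ is zero, so $g=0$ $\bar\nu$-almost everywhere.

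Choose $\psi$ with $\|1-P\widehat\psi\|_{L^2(\bar\nu)}\le\delta/2$. As $\bar\nu$ is even, we may take $\psi$ real. Put $\psi_k=k^4\psi(k\,\cdot)$ and $w=\chi\,(\psi_k*R)$, where $\chi\in\mathcal C_c^\infty(\Omega)$ and $0\le\chi\le1$. This is well defined for $j$ large, and we take $w=0$ for the other $j$. The moments of $R$ are bounded uniformly, which gives the bounds on $\partial^\alpha w$. In the norm $\|\cdot\|_*$,
\[
R-k^{-2}\Box w=(1-\chi)R+\chi\big(R-(\Box\psi)_k*R\big)+O(1/k).
\]
The first term has norm at most $\delta/2$ if $\{\chi\ne1\}$ has small measure. At each $x$, the second moment of $R-(\Box\psi)_k*R$ tends to $\int|1-P\widehat\psi|^2d\nu_x$. By dominated convergence, the norm of the second term has upper limit at most $\delta/2$.
\end{proof}

\subsection{Necessity of the tuning condition}

\begin{proposition}\label{p:tuning}
If \eqref{tuning} fails, then {\rm(ii)} fails.
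\end{proposition}

\begin{proof}
Let $0<\eta<1$. We build a test pair in which $v$ is a random wave, $u$ is a much smaller one, and the term $bv_t$ is balanced by the difference of their effective masses. In this proof $C$ depends only on $\Omega$, $a$ and $b$.

\smallskip
\emph{Step 1: the amplitudes.} Approximating $b$ by a step function on cubes, we find finitely many $\chi_l\in\mathcal C_c^\infty(\Omega)$, with disjoint supports and values in $[0,1]$, and numbers $b_l\in[0,\|b\|_{L^\infty}]$, such that
\[
\Big\|b-\sum_lb_l\mathbf 1_{\{\chi_l=1\}}\Big\|\le\eta,\qquad\sum_l|\{0<\chi_l<1\}|\le\eta^2 .
\]
Take $\eps>0$ with $\eps\max_l\|\chi_l\|_{\mathcal C^1}\le\eta$, and then $\theta_2,\theta_*$ as in \eqref{detune}. The function
\[
\Theta(\theta)=\theta\gamma_1(|\theta|)-\theta\gamma_2(\theta_2)
\]
is odd and continuous, and $\Theta(\theta_*)\ne0$. Fix $K>0$ with $K|\Theta(\theta_*)|\ge\kappa\theta_2\|b\|_{L^\infty}$. Let $\vartheta_l\in[-\theta_*,\theta_*]$ be a solution of smallest modulus of $K\Theta(\vartheta_l)=-\kappa\theta_2b_l$. By minimality and oddness, $K|\Theta(\theta)|\le\kappa\theta_2b_l$ for $|\theta|\le|\vartheta_l|$. Hence the function $\theta_1=\sum_l\vartheta_l\chi_l$ satisfies
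\begin{equation}\label{theta}
\|\theta_1\|_{\mathcal C^1}\le C\eta\theta_2,\qquad\|K\Theta(\theta_1)+\kappa\theta_2b\|\le C\eta\theta_2 .
\end{equation}
None of these choices depends on $j$.

\smallskip
\emph{Step 2: the test pair.} With $A=A_j$, take
\[
k=\frac{d_j}K,\qquad
\mu^2=\Ex\big[G^2m_2(\theta_2A|G|)^2\big]=m_2(A)^2+Kk\big(\gamma_2(\theta_2)+o(1)\big).
\]
By Lemma \ref{l:peaks}, $k\to\infty$, $m_2(A)=o(k)$ and $\mu=o(k)$. Let $w_1,w_2$ be given by Lemma \ref{l:corr}, with $\delta=\eta\theta_2/K$, for
\[
R_1=N_1(\theta_1W)-\theta_1\gamma_1(|\theta_1|)W,\qquad
R_2=N_2(\theta_2V)-\theta_2\gamma_2(\theta_2)V .
\]
For each $j$ we obtain a test pair, stationary in $t$, by setting
\[
u=A\Big(\theta_1W-\frac Kkw_1\Big),\qquad v=A\Big(\theta_2V-\frac Kkw_2\Big).
\]

\emph{Step 3: the source.} Below, $o(1)$ refers to the norm $\|\cdot\|_*$ as $j\to\infty$. At each point $x$, the pair $(u/A,\theta_1W)$ converges in law to $(\theta_1G,\theta_1G)$, and its moments are bounded uniformly in $j$ and $x$. By \eqref{N}, \eqref{Nconv} and dominated convergence in $x$, we get $N_{1,j}(u/A)=N_1(\theta_1W)+o(1)$. Likewise $N_{2,j}(v/A)=N_2(\theta_2V)+o(1)$. Using \eqref{N}, the equations for $V$ and $W$, and $m_2(A)^2k^{-2}w_i=o(1)$, we find
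\begin{align*}
\frac{\Box u+f_1(u)}{Ak}&=K\Theta(\theta_1)W+K\big(R_1-k^{-2}\Box w_1\big)-\frac2k\nabla\theta_1\cdot\nabla W+o(1),\\
\frac{\Box v+f_2(v)}{Ak}&=K\big(R_2-k^{-2}\Box w_2\big)+o(1),
\end{align*}
and also
\[
\frac{u_t}{Ak}=\frac{\theta_1W_t}k+o(1),\qquad\frac{v_t}{Ak}=\kappa\theta_2W+o(1).
\]
In $h_1/(Ak)$, the term $K\Theta(\theta_1)W$ combines with $bv_t/(Ak)$ to give $(K\Theta(\theta_1)+\kappa\theta_2b)W+o(1)$. By \eqref{var}, \eqref{theta} and the choice of $\delta$, this term and all the others in $h/(Ak)$ have norm at most $C\eta\theta_2+o(1)$. Since $\|W\|_*^2\to|\Omega|$, we conclude that
\[
\limsup_{j\to\infty}\frac{\Ex\|h\|^2}{A^2k^2}\le C\eta^2\theta_2^2,\qquad
\liminf_{j\to\infty}\frac{\Ex E}{A^2k^2}\ge\frac{\kappa^2\theta_2^2|\Omega|}2 .
\]
If (ii) held, Lemma \ref{l:test} would give $|\Omega|\le CC_0\eta^2$ for every $\eta$, which is absurd.
\end{proof}

\subsection{Necessity of the lower bounds}
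For tuned superlinear nonlinearities, large waves can stay almost at rest. This rules out a localized damping or coupling.

\begin{proof}[Proof of Theorem \ref{th:nec}]
By Proposition \ref{p:tuning}, \eqref{tuning} holds. Assume that one of the $f_i$ is superlinear. Then both are, and $F_i(s)/s^2\to\infty$ by \eqref{F}. Suppose that $\essinf a=0$ or $\essinf b=0$, and let $0<\eta<1/2$. Lebesgue's differentiation theorem gives a ball $B\Subset\Omega$ and a number $\bar b$ such that
\[
\|b-\bar b\|_{L^2(B)}\le\eta|B|^{1/2},\quad\text{and either}\quad\|a\|_{L^2(B)}\le\eta|B|^{1/2}\quad\text{or}\quad\bar b=0 .
\]
For $A$ large, let $y=(y_1,y_2)$ solve
\[
y_1''+\bar by_2'+f_1(y_1)=0,\qquad y_2''-\bar by_1'+f_2(y_2)=0,\qquad y(0)=0,\quad y'(0)=(0,A).
\]
If $\bar b=0$, then $y_1\equiv0$. In all cases $\frac12|y'|^2+F_1(y_1)+F_2(y_2)=\frac12A^2$. Together with \eqref{F} and \eqref{tuning}, this gives, uniformly in $t$,
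\[
|y'|\le A,\qquad|y|=o(A),\qquad|y_i|\,m_i(|y_i|)\le CA .
\]
Take $\chi\in\mathcal C_c^\infty(B)$ with values in $[0,1]$ and $|B\cap\{\chi\ne1\}|\le\eta^2|B|$. The test pair $(u,v)=\chi y$ has energy at least $|B|A^2/4$ at all times. Its source is
\begin{align*}
h_1&=-y_1\Delta\chi+\chi\big(ay_1'+(b-\bar b)y_2'\big)+f_1(\chi y_1)-\chi f_1(y_1),\\
h_2&=-y_2\Delta\chi-\chi(b-\bar b)y_1'+f_2(\chi y_2)-\chi f_2(y_2).
\end{align*}
The difference $f_i(\chi y_i)-\chi f_i(y_i)$ vanishes where $\chi\in\{0,1\}$. Elsewhere \eqref{tuning} bounds it by $C\chi(1-\log\chi)|y_i|m_i(|y_i|)\le CA$. Hence $\sup_t\|h\|^2\le C\eta^2|B|A^2+o(A^2)$, with $C$ independent of $\eta$ and $B$. Letting $A\to\infty$ in Lemma \ref{l:test} gives $1\le4CC_0\eta^2$, which is false for small $\eta$.
\end{proof}

\section{Slow decay without a source}\label{s:free}

In this section $h=0$, and we prove Theorem \ref{th:free}. Global solutions exist by \cite[Theorem 2.1]{AKL}, and $E(T)\le E(0)$ by \eqref{dissipation}.

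\subsection{The case of a linear undamped equation}

\begin{proof}[Proof of Theorem \ref{th:free}(a)]
Let $\omega^2=\lambda_1^2+c_0$, and take the data $u=u_t=v=0$, $v_t=Ae_1$, so that $E(0)=A^2/2$. The second equation shows that
\[
\zeta=\langle v_t-bu,e_1\rangle+i\omega\langle v,e_1\rangle
\qquad\text{satisfies}\qquad
\zeta'=i\omega\zeta+i\omega\langle bu,e_1\rangle,\quad\zeta(0)=A .
\]
Therefore
\[
(2E(t))^{1/2}\ge|\zeta(t)|-|\langle bu(t),e_1\rangle|\ge A-(1+\omega t)\|b\|_{L^\infty}\sup_{s\ge0}\|u(s)\| .
\]
Since $\int_\Omega F_1(u)\le A^2/2$ and $F_1(s)/s^2\to\infty$, the supremum is $o(A)$ as $A\to\infty$. If $f_1(s)=s^3$, it is $O(A^{1/2})$. Both assertions follow.
\end{proof}

\subsection{The resonant system}
For two cubic equations we use a standing wave between the flat faces. Its profile evolves by an averaged system, which we study first. Let $H=L^2((0,\pi),\mathbb C)$, with variable $\theta$, and let $\Lambda=(-\partial_\theta^2)^{1/2}$ with Dirichlet conditions. The group $e^{i\tau\Lambda}$ is $2\pi$-periodic. For $z\in H$, set $J_\tau z=\Lambda^{-1}\Im(e^{i\tau\Lambda}z)$ and
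\[
\mathcal R(z)=\frac1{2\pi}\int_0^{2\pi}e^{-i\tau\Lambda}(J_\tau z)^3\,d\tau,\qquad
Z(z)=\frac1{8\pi}\int_0^{2\pi}\!\!\int_0^\pi(J_\tau z)^4\,d\theta\,d\tau .
\]
These are continuous polynomial maps on $H$, seen as a real Hilbert space. With the antisymmetric form $\varpi(z,w)=\Im\langle\Lambda^{-1}z,w\rangle$, we have
\begin{equation}\label{ham}
dZ(z)w=\varpi(w,\mathcal R(z)),\qquad\varpi(z,\mathcal R(z))=4Z(z),\qquad\Re\langle z,\mathcal R(z)\rangle=0 .
\end{equation}
The last identity holds because $\Re(e^{i\tau\Lambda}z)=\partial_\tau J_\tau z$. Consider
\begin{equation}\label{res}
z'=-\frac a2z-\frac b2w-\mathcal R(z),\qquad w'=\frac b2z-\mathcal R(w),
\end{equation}
where $a,b\ge0$ are constants. By \eqref{ham}, $(\|z\|^2+\|w\|^2)'=-a\|z\|^2$, so the solutions exist for all $t\ge0$.

\begin{lemma}\label{l:trap}
Let $T>0$ and $0<\eps<1/4$. There are $w_0\in H$ with $\|w_0\|=1$ and $s_0>0$ such that, for all $s\ge s_0$, the solution of \eqref{res} with data $(0,sw_0)$ satisfies
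\[
\|z(T)\|^2+\|w(T)\|^2\ge(1-\eps)s^2 .
\]
\end{lemma}

\begin{proof}
Let $Z_*=\sup_{\|z\|=1}Z(z)\in(0,\infty)$, and choose $w_0$ with $Z(w_0)\ge(1-\eps/2)Z_*$. From \eqref{ham} and \eqref{res},
\[
\frac d{dt}\Big(Z(z)+Z(w)+\frac b2\varpi(z,w)\Big)=-2aZ(z)-\frac{ab}4\varpi(z,w).
\]
Put $I_1=\|z\|^2/s^2$, $I_2=\|w\|^2/s^2$ and $I_3=a\int_0^tI_1$, so that $I_1+I_2+I_3=1$. We integrate the identity, use $Z\le Z_*\|\cdot\|^4$ and $|\varpi(z,w)|\le s^2$, and divide by $Z_*s^4$. For $s$ large and $t\le T$, this gives
\[
I_1^2+I_2^2\ge1-\eps-2a\int_0^tI_1^2 .
\]
Since $I_1^2+I_2^2=(1-I_3)^2-2I_1I_2$, we obtain
\[
2I_1I_2+2I_3-I_3^2\le\eps+2I_3\sup_{[0,t]}I_1 .
\]
As long as $I_1$ and $I_3$ stay below $1/4$, we have $I_2\ge1/2$ and therefore $I_1+I_3\le\eps$. By continuity, this holds on all of $[0,T]$.
\end{proof}

\subsection{The case of two cubic equations}
Let $\mathcal G$ be the Gevrey class of compactly supported functions on $\R^2$, possibly with values in a Banach space, such that $\|\partial^\alpha\chi\|_{L^\infty}\le C^{|\alpha|+1}(\alpha!)^{4/3}$. We use three classical facts. The class contains cut-off functions. If $\chi\in\mathcal G$ is real and $g$ is real analytic on $\R$ with $g(0)=0$, then $g\circ\chi\in\mathcal G$. If $\chi\in\mathcal G$ is supported in $\{|y|\le r\}$, then
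\begin{equation}\label{PW}
|\widehat\chi(\xi+i\sigma)|\le C\exp\big(r|\sigma|-c|\xi|^{3/4}\big),\qquad\xi,\sigma\in\R^2 .
\end{equation}

\begin{proof}[Proof of Theorem \ref{th:free}(b)]
The scaling $(u,v)\mapsto\lambda(u,v)(\lambda t,\lambda x)$ preserves the cubic terms, so we may assume $\ell=\pi$. Write $x=(x_1,y)$ and $D=\{|y|<4r\}$. In Steps 1 and 2, $a$ and $b$ denote their constant values on the cylinder.

Fix $T$ and $\eps$, and take $w_0,s_0$ from Lemma \ref{l:trap}. Let $\chi\in\mathcal G$ be nonnegative, nonzero and supported in $\{|y|\le r\}$. After multiplying it by a large constant, we have $\int_{\{\chi\ge s_0\}}\chi^2\ge(1-\eps)\int\chi^2$. Let $Y(t,y)\in H\times H$ be the solution of \eqref{res} with data $(0,\chi(y)w_0)$. Then, with norms in $L^2((0,\pi)\times\R^2)$,
\begin{equation}\label{Ykeep}
\|Y(T)\|^2\ge(1-\eps)^2\|Y(0)\|^2 .
\end{equation}
Below, $n$ is a large integer and the constants do not depend on $n$.

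\smallskip
\emph{Step 1: a solution in the slab $(0,\pi)\times\R^2$.} We look for it in the form
\[
(u_n,v_n)(t,x_1,y)=\sqrt n\,(U,V)(t,nx_1,y),
\]
where $U,V$ are odd and $2\pi$-periodic in $\theta=nx_1$. With $\Lambda_n=(\Lambda^2-n^{-2}\Delta_y)^{1/2}$, the system becomes
\begin{equation}\label{slab}
U_{tt}+n^2\Lambda_n^2U+aU_t+bV_t+nU^3=0,\qquad V_{tt}+n^2\Lambda_n^2V-bU_t+nV^3=0 .
\end{equation}
We take the data $U=U_t=0$, $V=\chi\Lambda^{-1}\Im w_0$, $V_t=n\chi\Re w_0$. The unknown
\[
Y_n=e^{-int\Lambda_n}\big(n^{-1}U_t+i\Lambda_nU,\ n^{-1}V_t+i\Lambda_nV\big)
\]
has to solve $Y_n'=B_n(nt,Y_n)$, where, with cubes taken componentwise,
\[
B_n(\tau,Y)=-e^{-i\tau\Lambda_n}\Big[\begin{pmatrix}a&b\\-b&0\end{pmatrix}\Re(e^{i\tau\Lambda_n}Y)
+\big(\Lambda_n^{-1}\Im(e^{i\tau\Lambda_n}Y)\big)^3\Big].
\]
Let $B$ be the same expression with $\Lambda$ in place of $\Lambda_n$. It is $2\pi$-periodic in $\tau$, and its mean $\overline B$ is the vector field of \eqref{res}.

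We work in the Banach space $\mathcal X$ defined by the norm
\[
\|Y\|_{\mathcal X}=\big\|e^{2|\xi|^{2/3}}\widehat Y(\xi)\big\|_{L^1\cap L^2(\R^2,H\times H)},
\]
where the Fourier transform is taken in $y$. For each $\xi$, $\Lambda_n^{-1}$ maps $H$ to $L^\infty(0,\pi)$ with a uniform bound, and $|\xi|^{2/3}$ is subadditive. By Young's inequality, $B_n$ and $B$ are thus Lipschitz on bounded subsets of $\mathcal X$, uniformly in $n$ and $\tau$.

The solution of \eqref{res} with data $(0,sw_0)$ is a real analytic function of $s\in\R$, with values in $\mathcal C([0,T],H\times H)$, and it vanishes at $s=0$. So $y\mapsto Y(\cdot,y)$ is in $\mathcal G$, and $Y\in\mathcal C([0,T],\mathcal X)$ by \eqref{PW}. Also $Y_n(0)\to Y(0)$ in $\mathcal X$.

On the Fourier side, $0\le n(\Lambda_n-\Lambda)\le|\xi|^2/2n$. Hence $e^{\pm int\Lambda_n}-e^{\pm int\Lambda}$ and $\Lambda\Lambda_n^{-1}-1$ tend to zero uniformly on compact subsets of $\mathcal X$ and for $t\le T$. The set $\{e^{i\tau\Lambda}Y(t):\tau\in\R,\ t\le T\}$ is compact, so $B_n(nt,Y(t))-B(nt,Y(t))\to0$ uniformly on $[0,T]$. As $B(\tau,Y(t))$ is continuous in $(\tau,t)$ and periodic in $\tau$, it follows that
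\[
\sup_{t\le T}\Big\|\int_0^t\big(B_n(ns,Y(s))-\overline B(Y(s))\big)ds\Big\|_{\mathcal X}\longrightarrow0 .
\]
We apply Gronwall's lemma as long as $\|Y_n-Y\|_{\mathcal X}\le1$. It shows that $Y_n$ exists on $[0,T]$ for $n$ large, and that $Y_n\to Y$ in $\mathcal C([0,T],\mathcal X)$. Consequently, in the slab and for $t\le T$,
\begin{equation}\label{size}
\|(u_n,v_n)\|_{L^2\cap L^\infty}\le C\sqrt n,\qquad
\|\nabla_{t,x}(u_n,v_n)\|^2=n^3\big(\|Y(t)\|^2+o(1)\big).
\end{equation}

\emph{Step 2: the wave stays in the cylinder.} We claim that, for $t\le T$,
\begin{equation}\label{tail}
\|(u_n,v_n)\|_{L^2(|y|\ge2r)}+\|\nabla_{t,x}(u_n,v_n)\|_{L^2(|y|\ge2r)}\le Ce^{-cn^{2/3}} .
\end{equation}
Let $\sigma\in\R^2$ with $|\sigma|=\delta n^{2/3}$, where $0<\delta<1/2$, and put $(\tilde U,\tilde V)=e^{\sigma\cdot y}(U,V)$. The operator $L=(n^2\Lambda_n^2-|\sigma|^2)^{1/2}$ has symbol at least $c(n+|\xi|)$, and \eqref{slab} gives
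\[
\tilde U_{tt}+L^2\tilde U+2\sigma\cdot\nabla_y\tilde U+a\tilde U_t+b\tilde V_t+nU^2\tilde U=0,
\]
with a similar equation for $\tilde V$. Set
\[
\mathcal E(t)=\big\|e^{(1-t/T)|D_y|^{2/3}}\big(\tilde U_t,L\tilde U,\tilde V_t,L\tilde V\big)\big\|^2 .
\]
By finite speed of propagation, $U$ and $V$ are supported in $\{|y|\le r+T\}$, where $e^{\sigma\cdot y}$ agrees with an element of $\mathcal G$. So the four functions above are square integrable even with the weight $e^{2|\xi|^{2/3}}$, and we may differentiate $\mathcal E$.

The terms containing $a$ and $b$ give a nonpositive contribution to $\mathcal E'$. The terms $nU^2\tilde U$ and $nV^2\tilde V$ contribute at most $C\mathcal E$, by Young's inequality, the bound on $Y_n$ in $\mathcal X$, and $L\ge cn$. The derivative of the weight multiplies the Fourier density of $\mathcal E$ by $-2|\xi|^{2/3}/T$. The terms containing $\sigma\cdot\nabla_y$ are bounded by the same density times
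\[
C\frac{|\sigma||\xi|}{n+|\xi|}\le C\delta|\xi|^{2/3}.
\]
We fix $\delta$ so small that they are absorbed. Then $\mathcal E'\le C\mathcal E$, and \eqref{PW} gives
\[
\mathcal E(t)\le C\mathcal E(0)\le Cn^2e^{2r|\sigma|}.
\]
When $\sigma$ runs over the four coordinate directions, the half-planes $\{\sigma\cdot y\ge\sqrt2\,r|\sigma|\}$ cover $\{|y|\ge2r\}$. Since $\sqrt2>1$, this proves \eqref{tail}.

\smallskip
\emph{Step 3: a solution in $\Omega$.} Let $\psi\in\mathcal C_c^\infty(\{|y|<3r\})$ be equal to $1$ for $|y|\le2r$, and extend $\psi(y)(u_n,v_n)$ by zero from the cylinder to $\Omega$. The two bases of the cylinder lie in $\Gamma$, so this pair solves \eqref{system} in $\Omega$ with a source. By \eqref{size} and \eqref{tail}, the $L^2$ norm of this source is at most $Ce^{-cn^{2/3}}$.

Let $(u,v)$ be the solution with the same initial data and no source. Put $q=(u,v)-\psi(u_n,v_n)$ and
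\[
\varrho^2=\|q_t\|^2+\|\nabla q\|^2+n\|q\|^2 .
\]
By \eqref{size} and Sobolev's inequality, the difference of the cubic terms has $L^2$ norm at most
\[
C\big(n\|q\|+\sqrt n\,\|q\|_{L^4}^2+\|q\|_{L^6}^3\big)\le C\sqrt n\,\varrho
\]
as long as $\varrho\le1$. The energy inequality then gives $(\varrho^2)'\le C\sqrt n\,\varrho^2+Ce^{-cn^{2/3}}$, with $\varrho(0)=0$. Hence, for $n$ large, $\varrho^2\le C\exp(CT\sqrt n-cn^{2/3})$ on all of $[0,T]$, and this bound tends to zero.

The initial potential energy is $O(n^2)$. By \eqref{size},
\[
E(0)=\tfrac12n^3\big(\|Y(0)\|^2+o(1)\big),\qquad E(T)\ge\tfrac12n^3\big(\|Y(T)\|^2+o(1)\big).
\]
With \eqref{Ykeep}, we get $\liminf_{n\to\infty}E(T)/E(0)\ge(1-\eps)^2$. Since $\eps$ is arbitrary, the proof is complete.
\end{proof}

\end{document}
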